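# Optimal Backward Error of Tall-and-Skinny QR Algorithms with Low Precision Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision Tall-and-Skinny QR rounds a triangular factor at each of the $L$ levels of a binary tree, and its known error bound is proportional to $L$. We determine how far any algorithm on that tree can improve on this. Let $A$ be real with $n$ columns and $\|A\|_F\le1$, let local arithmetic be exact, and let each link carry $bn(n+1)/2$ bits in total over any number of passes. For fixed $L$, as $b\to\infty$ and then $n\to\infty$, the least worst-case backward error of a deterministic algorithm is asymptotic to $L\,2^{-b-1}$. With shared randomness it is $\sqrt L\,2^{-b-1}$ in root mean square. For one-pass algorithms, both formulas extend to other trees and to a different precision on each link. The same orders hold with absolute constants when $b\ge10$, $L\le2^{b/2}$, and $L<2^{n(n+1)/2}$. In that range, for well-conditioned and equally scaled row blocks, the factor $L$ persists for deterministic one-pass algorithms and disappears for randomized ones.

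## 1. Introduction

Short floating point formats save storage and bandwidth, and mixed precision algorithms try to keep those savings while doing the sensitive arithmetic in a longer format. A rounding error analysis bounds what one such algorithm can lose. It does not say whether the loss is due to the algorithm or to the short format. We study this question for the Tall-and-Skinny QR factorization (TSQR).

Yang, Fox, and Sanders [17] analyze a variant, `mpTSQR3`, that factors each block in high precision and rounds the result to low precision, with unit round-off $u^{(l)}$. On a tree with $L$ levels, the low precision part of their bound has order $(L+1)u^{(l)}$. They close by calling for the study of other divide-and-conquer methods. One might hope to remove the factor $L$ by rounding differently at each level, sending Gram matrices, using vector quantization, or passing corrections down the tree and back. Our setting permits all of these and limits only the number of bits that cross each link.

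The analyses of QR in [1, 3, 11, 17] give upper bounds for particular algorithms, and the lower bounds in [6] count words and messages without regard to accuracy. The closest lower bounds concern sums. Yang, Grover, and Kar [18] show that, for independent Gaussian vectors on a tree, the mean square distortions of the links add up, and they find the optimal total rate at high resolution. The square root law for the linear problem is thus essentially theirs. Wang [16] shows that uncertainty accumulates in deterministic streaming counters, with error measured coordinate by coordinate.

To our knowledge, three things here are new: the exact constants for QR, a dimension-free worst-case bound in the Frobenius norm that allows many passes, and the deterministic bound for equally scaled blocks.

Section 2 develops the geometry of the backward error, section 3 defines the setting and gives algorithms, and section 4 proves that they are optimal. Our main finding is Theorem 4.2: in the limit of many bits and then many columns, each level costs exactly $2^{-b-1}$. These costs add for deterministic algorithms and add in squares for randomized ones, and extra passes within the same budget gain nothing. Theorems 4.4 and 4.5 treat fixed precision. They show that, for $L\le2^{b/2}$ and an exponent field of fixed width, no deterministic method with messages of the same size improves the order of the term $(L+1)u^{(l)}$.

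## 2. Background: Build up to lower bounds for the backward error

For $A\in\mathbb R^{m\times n}$ and a computed factor $\hat R\in\mathbb R^{n\times n}$, the backward error is
$$\eta(A,\hat R)=\min_{Q^\top Q=I_n}\|A-Q\hat R\|_F .$$
Taking $Q$ to be the polar factor of any computed $\hat Q$ gives
$$\eta(A,\hat R)\le\|A-\hat Q\hat R\|_F+\|\hat Q^\top\hat Q-I_n\|_2\|\hat R\|_F .$$
A lower bound on $\eta$ therefore limits the residual and the loss of orthogonality together, however $\hat Q$ is formed. Table 1 lists our notation.

| Symbol | Definition |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_2$ | Frobenius norm, operator 2-norm |
| $\mathbb S$, $d$ | Symmetric $n\times n$ matrices and their dimension, $d=n(n+1)/2$ |
| $\lvert K\rvert$, $\mathbb B$, $\omega_d$ | Volume, unit ball, and $\lvert\mathbb B\rvert$ in a $d$-dimensional Euclidean space |
| $\operatorname{vr}(K)$ | Volume radius, $(\lvert K\rvert/\omega_d)^{1/d}$ |
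| $\operatorname{mw}(K)$ | Half the mean width: the average of $\sup_{x\in K}\langle x,y\rangle$ over unit vectors $y$ |
| $H$, $h$, $I(\cdot\,;\cdot)$ | Entropy, differential entropy, and mutual information, in nats |
| $N(X\mid Z)$ | $\sqrt{d/(2\pi e)}\,\exp(h(X\mid Z)/d)$ |
| $\operatorname{gm}(x)$ | $\exp(\mathbb E\ln x)$ for a positive random variable $x$ |
| $\chi$ | $\sqrt{d/(2\pi e)}\,\omega_d^{1/d}$ |

*Table 1. Notation.*

### 2.1. Basic inequalities for volume and entropy

We use the following standard facts [4, 7, 14]. Sets are bounded, nonempty, and measurable, and sums of sets are Minkowski sums.

- **Brunn–Minkowski:** $\operatorname{vr}(K+K')\ge\operatorname{vr}(K)+\operatorname{vr}(K')$.
- **Urysohn:** $\operatorname{vr}(K)\le\operatorname{mw}(K)$. Also, $\operatorname{mw}$ is monotone, additive, positively homogeneous, and translation invariant.
- **Maximum entropy:** $N(X\mid Z)^2\le\mathbb E\|X-\phi(Z)\|^2$ for every $\phi$. If $X\in K$, then $N(X)\le\chi\operatorname{vr}(K)$, with equality when $X$ is uniform on $K$.
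- **Entropy power:** $N(X+Y)^2\ge N(X)^2+N(Y)^2$ for independent $X,Y$.
- **Geometric means:** $\operatorname{gm}(x+y)\ge\operatorname{gm}(x)+\operatorname{gm}(y)$.

Since $\mathbb B$ contains a cube of side $2/\sqrt d$, we have $\chi^2\ge2/(\pi e)$. Maximum entropy gives $\chi\le1$, and Stirling's formula gives $\chi\to1$ as $n\to\infty$.

**Lemma 2.1.** *The set $C=\{X\in\mathbb S:\|X\|_2\le n^{-1/2}\}$ satisfies $C\subseteq\mathbb B$ and $\operatorname{vr}(C)^2\ge1/8$.*

*Proof.* The inclusion is immediate. An $n\times n$ standard Gaussian matrix $\Gamma$ has $\mathbb E\|\Gamma\|_2\le2\sqrt n$ [5], and $\operatorname{Var}\|\Gamma\|_2\le1$ by the Gaussian Poincaré inequality. Its symmetric part is a standard Gaussian vector in $\mathbb S$. A uniform unit vector $X\in\mathbb S$ therefore has $\mathbb E\|X\|_2^2\le(4n+1)/d\le8/n$. By polar coordinates and Jensen's inequality, $\operatorname{vr}(C)^d=\mathbb E(\sqrt n\|X\|_2)^{-d}\ge8^{-d/2}$. ∎

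### 2.2. The backward error as a distance between Gram matrices

With $G=A^\top A$, the solution of the orthogonal Procrustes problem gives
$$\eta^2=\operatorname{tr}G+\|\hat R\|^2-2\operatorname{tr}(\hat RG\hat R^\top)^{1/2}. \tag{2.1}$$
This is the squared Bures–Wasserstein distance between $G$ and $\hat R^\top\hat R$ [2], so we also write $\eta(G,\hat R)$.

**Lemma 2.2.** *Let $\|A\|_2\le s$. Form $\tilde G$ from $\hat R^\top\hat R$ by lowering every eigenvalue above $s^2$ to $s^2$. Then $\|\tilde G-A^\top A\|\le2s\,\eta(A,\hat R)$.*

*Proof.* Let $Q$ attain the minimum, and let $B$ be the projection of $Q\hat R$ onto the convex set $\{\|B\|_2\le s\}$. The projection truncates singular values, so $B^\top B=\tilde G$. It is nonexpansive, so $\|B-A\|\le\eta$. Now use $B^\top B-A^\top A=B^\top(B-A)+(B-A)^\top A$. ∎

Exact constants require the volume that belongs to $\eta$. For $G\succ0$, define $\mathcal L_G(X)=GX+XG$ on $\mathbb S$, and put
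$$J(G)=\det(2\mathcal L_G)^{-1/2},\qquad d\mu=J(G)\,dG,\qquad \Phi(B)=B^\top B .$$
Let $\mathcal G_\xi=\{G\succeq\xi I_n:\operatorname{tr}G\le1\}$.

An *atlas* is a finite family of compact sets $\Omega_i$, each in a $d$-dimensional subspace of $\mathbb R^{n\times n}$, whose images under $\Phi$ cover $\mathcal G_0$. The unit ball of upper triangular matrices is an atlas of volume $\omega_d$. Part (c) below gives a much smaller one, which saves about one bit per entry. The volume in part (b) goes back to Sommers and Życzkowski [15]; we include a short proof in our normalization.

**Lemma 2.3.**

*(a) For every $\hat R$ and $r>0$, $\mu\{G:\eta(G,\hat R)\le r\}\le\omega_dr^d$.*

*(b) $\mu(\mathcal G_0)=2^{-d}\omega_d$.*

*(c) There is an atlas with $\sum_i|\Omega_i|<2^{1-d}\omega_d$.*

*Proof.* Let $B$ be nonsingular and $G=\Phi(B)$. The derivative of $\Phi$ at $B$ is $E\mapsto B^\top E+E^\top B$. Its adjoint is $X\mapsto2BX$, and their product is $2\mathcal L_G$. By the Cauchy–Binet formula, the derivative restricted to any $d$-dimensional subspace has Jacobian at most $1/J(G)$. Equality holds on $B\mathbb S$, the range of the adjoint.

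(a) Since $\eta$ is 1-Lipschitz in $\hat R$, we may assume that $\hat R$ is nonsingular. By the polar decomposition, each $G\succ0$ equals $\Phi(B)$ for some $B$ with $B\hat R^\top$ symmetric positive definite. Then $\|B-\hat R\|=\eta(G,\hat R)$ by (2.1), and $\hat R^{-1}B=\hat R^{-1}(B\hat R^\top)\hat R^{-\top}$ is symmetric. The set in (a) thus lies in the image of a ball of radius $r$ in $\hat R\,\mathbb S$. The area formula and the Jacobian bound prove the claim.

(b) For complex symmetric $M$ with positive definite real part,
$$f(M):=\int_{G\succ0}e^{-\operatorname{tr}GM}dG=f(I_n)\det(M)^{-(n+1)/2}$$
by [12, Theorem 2.1.11]. Hence $f(I_n+X^2)=|f(I_n+iX)|^2/f(I_n)$ for $X\in\mathbb S$. A Gaussian integral gives $J(G)=(4\pi)^{-d/2}\int_{\mathbb S}e^{-\operatorname{tr}GX^2}dX$. By Plancherel's theorem,
$$\int e^{-\operatorname{tr}G}d\mu=(4\pi)^{-d/2}\int_{\mathbb S}f(I_n+X^2)\,dX=(4\pi)^{-d/2}(2\pi)^d\frac{f(2I_n)}{f(I_n)}=2^{-d}\pi^{d/2}.$$
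Since $\mu(r^2\mathcal G_0)=r^d\mu(\mathcal G_0)$, the left side is $\Gamma(1+d/2)\mu(\mathcal G_0)=\pi^{d/2}\mu(\mathcal G_0)/\omega_d$.

(c) The upper triangular $R$ with $\|R\|\le1$ and $\sigma_{\min}(R)^2\le\xi$ form a compact set whose image covers $\mathcal G_0\setminus\mathcal G_\xi$. Choose $\xi>0$ so that its volume is less than $\mu(\mathcal G_0)/2$.

For each $G\in\mathcal G_\xi$, the restriction of $\Phi$ to $G^{1/2}\mathbb S$ is a diffeomorphism near $G^{1/2}$, with Jacobian at least $2/(3J)$ there. Cut the compact set $\mathcal G_\xi$ by a grid of closed cubes, fine enough that each piece lies in the image of one such neighborhood. The preimages of the pieces have total volume at most $\frac32\mu(\mathcal G_0)$. Now apply (b). ∎

## 3. Algorithms and upper bounds

### 3.1. TSQR and its existing error analysis

TSQR places $2^L$ row blocks at the leaves of a binary tree. Each node stacks what it receives, computes a triangular factor, and sends it to its parent. We read the bound for `mpTSQR3` in [17] as a backward error, in the sense of [9, Theorem 19.4]. It then says that
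$$\eta\le O\big((L+1)u^{(l)}+n(Ln+2^{-L}m)u^{(h)}\big)\|A\|, \tag{3.1}$$
where $u^{(h)}$ is the high precision unit round-off. We isolate the first term by making local arithmetic exact.

**MP Setting 3.1.** *A rooted tree has $P\ge2$ leaves, and each internal node has at least two children. Each leaf holds $m_0\ge n$ rows of $A$. In a **scheme**, neighboring nodes exchange messages whose order and lengths are fixed in advance. Each message is an arbitrary Borel function of what its sender holds and has received. Link $e$ carries at most $b_ed$ bits, counting both directions, where $b_e$ is a positive integer. The root then outputs $\hat R$.*

A scheme makes *one pass* if the only message on each link goes from child to parent. A *randomized* scheme may also use random numbers shared by all nodes. Sums and images of Borel sets are analytic, so all sets below are measurable.

Let $\mathcal E_1$ be the infimum of $\sup_A\eta$ over deterministic schemes. Let $\mathcal E_2$ be the infimum of $\sup_A(\mathbb E\eta^2)^{1/2}$ over randomized schemes. The supremum runs over all real $A$ with $\|A\|\le1$ unless a class is named. For $p=1,2$, define
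$$U_p=\max_{\text{leaf-to-root paths}}\Big(\sum_{e\in\text{path}}2^{-pb_e}\Big)^{1/p}.$$

The *TSQR tree* is the complete binary tree of depth $L$ with all $b_e=b$, so that $U_p=L^{1/p}2^{-b}$. The computation of $\hat R$ in `mpTSQR3` is a deterministic one-pass scheme on this tree, with $b=16$ for fp16.

### 3.2. TSQR with lattice rounding

#### 3.2.1. Algorithm

Fix an atlas, a ratio $q>1$, and scales $s_0q^k$ for $k=1,\dots,n_s$. For the link above node $v$, place a lattice of covering radius $\rho_v$ in the subspace of each $\Omega_i$. All these lattices have the same covering density $\theta$, meaning that their cells have volume $\omega_d\rho_v^d/\theta$. Each node $v$ other than the root performs four steps.

1. Let $M_v$ be its row block if it is a leaf, and the stack of its children's matrices $\hat B_c$ otherwise.
2. Choose the least scale $s\ge\|M_v\|$. Find $i$ and $B_v\in s\Omega_i$ with $B_v^\top B_v=M_v^\top M_v$.
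3. Round $B_v/s$ to the nearest lattice point, and let $\hat B_v$ be $s$ times that point.
4. Send the scale, the index $i$, and the lattice point.

The root outputs the triangular factor of its stack. In the randomized version, each lattice is first given an independent, uniformly random shift. This is subtractive dithering [19]. The rounding error is then uniform on a Voronoi cell and has mean zero given all earlier steps.

#### 3.2.2. Rounding error analysis

**Counting messages.** The cells of the lattice points that can be sent are disjoint and lie in $\Omega_i+2\rho_v\mathbb B$. The message therefore fits on its link if
$$n_s\theta\sum_i|\Omega_i+2\rho_v\mathbb B|\le\omega_d(2^{b_v}\rho_v)^d. \tag{3.2}$$

**Accumulating errors.** Let $A_v$ consist of the rows below $v$, and let $P_v$ be the number of leaves below $v$. Put $a_v^2=\|A_v\|^2+P_vs_0^2$. This quantity is additive over children, and $s_0\le a_v\le a:=(1+Ps_0^2)^{1/2}$. Define $\varrho_p$ like $U_p$, with the radii $\rho_e$ in place of $2^{-b_e}$.

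Write $M_v=\tilde Q_vB_v$, where $\tilde Q_v$ has orthonormal columns, and let $E_v=\hat B_v-B_v$. At the root, $B_v=\hat R$ and $E_v=0$. By induction, $A_v=Q_v\hat B_v+F_v$, where
$$Q_v=\operatorname{diag}(Q_c)\tilde Q_v,\qquad F_v=\operatorname{stack}(F_c)-Q_vE_v .$$
At a leaf, $Q_v=\tilde Q_v$ and the stack is zero.

Suppose that $\|F_c\|\le\beta a_c$ for each child $c$. Then $\|M_v\|\le(1+\beta)a_v$, so $\|E_v\|\le q\rho_v(1+\beta)a_v$, and
$$\|F_v\|\le\big((1+\beta)(1+q\rho_v)-1\big)a_v .$$
Thus $1+\beta\le e^{q\varrho_1}$ throughout, and $\eta\le(e^{q\varrho_1}-1)a\le qae^{q\varrho_1}\varrho_1$. A scale is always available in step 2 if
$$s_0q^{n_s}\ge ae^{q\varrho_1}. \tag{3.3}$$
With dithering, the cross terms in $\mathbb E\|F_v\|^2$ vanish, so
$$\mathbb E\eta^2\le\sum_v\mathbb E\|E_v\|^2\le q^2e^{2q\varrho_1}\sum_v\rho_v^2a_v^2\le q^2e^{2q\varrho_1}\varrho_2^2a^2 .$$
The last step expands each $a_v^2$ as a sum over leaves. We have proved the following.

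**Lemma 3.2.** *If (3.2) and (3.3) hold, then one-pass schemes achieve $\mathcal E_p\le qae^{q\varrho_1}\varrho_p$ for $p=1,2$.*

Analogous upper bounds for floating point summation on a tree appear in [8].

## 4. Mixed precision lower bounds

### 4.1. Error accumulation along a path

Fix a leaf-to-root path with links $1,\dots,L$. Deleting these links leaves components $0,\dots,L$, numbered from the leaf to the root. Each component contains a leaf of the tree. Suppose that the data in component $\ell$ are determined by $Y_\ell\in\mathbb S$, and let $S=Y_0+\dots+Y_L$.

For a deterministic scheme, let $\Pi_\ell$ be the string of bits that crosses link $\ell$, and let $\Pi=(\Pi_1,\dots,\Pi_L)$. Each component can check separately whether its data are consistent with a given value of $\Pi$. The inputs that produce that value therefore form a product set $D_0\times\dots\times D_L$. This is the rectangle property [10]. It also applies to a single $\Pi_\ell$ and the two sides of link $\ell$.

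The output is a function of $Z=(\Pi,Y_L)$. Consequently, every sum in
$$D=D_0+\dots+D_{L-1}+Y_L$$
comes from an input with the same output.

**Lemma 4.1.** *Let $Y_0,\dots,Y_L$ be independent, with compact ranges and bounded densities. Let $Y_1,\dots,Y_L$ be identically distributed, with $\mathbb E\|Y_1-\mathbb EY_1\|^2\le\tau^2$. Suppose that a deterministic scheme gives the root an estimate $\hat S$ with $\mathbb E\|\hat S-S\|^2\le\epsilon^2$, where $\epsilon>0$. Suppose also that the scheme makes one pass or that $b_1=\dots=b_L$. Put*
$$\lambda=\frac{N(Y_1)}{\epsilon+\sqrt{\epsilon^2+\tau^2}}.$$
*Then*
$$\chi\operatorname{gm}(\operatorname{vr}D)\ge\lambda N(Y_0)\sum_{\ell=1}^L2^{-b_\ell},\qquad N(S\mid Z)\ge\lambda N(Y_0)\Big(\sum_{\ell=1}^L4^{-b_\ell}\Big)^{1/2}. \tag{4.1}$$

We will take $Y_0$ much larger than the other summands. Every link must then spend bits repeating the leading digits of $Y_0$, and it has too few left to describe the next summand well.

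*Proof.* **Each link determines a partial sum.** Let $S_\ell=Y_0+\dots+Y_{\ell-1}$. The estimate $\hat S-(S-S_\ell)$ of $S_\ell$ depends only on $\Pi_\ell$ and $Y_\ell,\dots,Y_L$. Given $\Pi_\ell$, it is independent of $S_\ell$ by the rectangle property. Hence
$$\mathbb E\|S_\ell-\mathbb E[S_\ell\mid\Pi_\ell]\|^2\le\epsilon^2. \tag{4.2}$$

**Consecutive links repeat information.** Let $\ell\ge2$ and $V=S_\ell+W$, where $W$ is an independent isotropic Gaussian with mean zero and $\mathbb E\|W\|^2=\sigma^2$. The chain rule gives
$$I(\Pi_\ell;\Pi_{\ell-1})\ge I(\Pi_\ell;V)-I(\Pi_\ell;V\mid\Pi_{\ell-1}).$$
Given $\Pi_{\ell-1}$, the three terms of $V=S_{\ell-1}+Y_{\ell-1}+W$ are independent. By (4.2) and maximum entropy,
$$e^{I(\Pi_\ell;\Pi_{\ell-1})/d}\ge\frac{N(V)\,N(V\mid\Pi_{\ell-1},\Pi_\ell)}{N(V\mid\Pi_\ell)\,N(V\mid\Pi_{\ell-1})}\ge\frac{N(Y_0)\,\sigma}{\sqrt{\sigma^2+\epsilon^2}\sqrt{\sigma^2+\epsilon^2+\tau^2}} .$$
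For $\sigma^2=\epsilon\sqrt{\epsilon^2+\tau^2}$, the right side equals $\lambda N(Y_0)/N(Y_1)$.

Put $H_1=H(\Pi_1)$ and $H_\ell=H(\Pi_\ell\mid\Pi_{\ell-1})$. Since $H(\Pi_\ell)\le b_\ell d\ln2$,
$$N(Y_{\ell-1})e^{-H_\ell/d}\ge\lambda N(Y_0)2^{-b_\ell},\qquad\ell=1,\dots,L. \tag{4.3}$$
The case $\ell=1$ uses $\lambda\le1$, which follows from $N(Y_1)\le\tau$.

**The summands remain uncertain.** Let $r_\ell=N(Y_{\ell-1}\mid\Pi)$. In a one-pass scheme, $Y_{\ell-1}$ is independent of $\Pi_1,\dots,\Pi_{\ell-1}$. It is also independent of the later messages given $\Pi_1,\dots,\Pi_\ell$. So $I(Y_{\ell-1};\Pi)\le H_\ell$, and $r_\ell$ is at least the left side of (4.3).

In any scheme,
$$\sum_{\ell<L}h(Y_\ell\mid\Pi)\ge\sum_{\ell<L}h(Y_\ell)-H(\Pi),\qquad H(\Pi)\le\sum_\ell H_\ell .$$
So $\prod_\ell r_\ell$ is at least the product of the left sides of (4.3). When the budgets are equal, we apply the arithmetic-geometric mean inequality. Under either hypothesis,
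$$\sum_\ell r_\ell^p\ge(\lambda N(Y_0))^p\sum_\ell2^{-pb_\ell},\qquad p=1,2 .$$

**The uncertainties add.** Maximum entropy gives $r_\ell\le\chi\operatorname{gm}(\operatorname{vr}D_{\ell-1})$. Apply Brunn–Minkowski for each value of $Z$ and take geometric means. This yields $\chi\operatorname{gm}(\operatorname{vr}D)\ge\sum_\ell r_\ell$. The $Y_\ell$ are independent given $\Pi$, so the entropy power inequality likewise yields $N(S\mid Z)^2\ge\sum_\ell r_\ell^2$. ∎

### 4.2. Many bits per entry: the exact constants

**Theorem 4.2.** *Fix a tree as in MP Setting 3.1 and integers $c_e$, and let $b_e=b+c_e$. Take $\mathcal E_p$ over one-pass schemes or, if the $c_e$ are all equal, over all schemes. For each $n$ and $p=1,2$,*
$$\frac{\chi^p}{2}\le\liminf_{b\to\infty}\frac{\mathcal E_p}{U_p}\le\limsup_{b\to\infty}\frac{\mathcal E_p}{U_p}\le\frac\psi2,$$
*where $\psi$ depends only on $n$ and $P$, and $\chi,\psi\to1$ as $n\to\infty$.*

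*In particular, on the TSQR tree with $L$ fixed and any number of passes,*
$$\mathcal E_1\sim L\,2^{-b-1},\qquad\mathcal E_2\sim\sqrt L\,2^{-b-1}$$
*as $b\to\infty$ and then $n\to\infty$.*

*Proof.* **Upper bound.** By Rogers [13], there are lattices with covering density $\theta\le d^{O(\log\log d)}$, so that $\theta^{1/d}\to1$. Use these lattices, the atlas of Lemma 2.3(c), and
$$q=1+\frac1d,\quad s_0=(dP)^{-1/2},\quad n_s=\lceil\log_q(2/s_0)\rceil,\quad\rho_e=(2n_s\theta)^{1/d}2^{-b_e-1}.$$
Then $a=\sqrt q<2$, so (3.3) holds for large $b$. So does (3.2), because $|\Omega_i+2\rho\mathbb B|\to|\Omega_i|$ as $\rho\to0$. Lemma 3.2 gives the claim with $\psi=q^{3/2}(2n_s\theta)^{1/d}$. Since $n_s=O(d\log(2dP))$, we have $\psi\to1$.

**Hard inputs.** Choose a path that attains $U_p$. For small $\xi>0$, let
$$\mathcal K=\{G\succeq\xi I_n:\operatorname{tr}G\le1-\xi\},$$
and draw $Y_0$ from $\mathcal K$ with density $J/\mu(\mathcal K)$. For $\ell\ge1$, let $Y_\ell=\delta(I_n+X_\ell)$, where $\delta=2^{-b/2}$ and $X_\ell$ is uniform on $\mathbb B$. All draws are independent.

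One leaf of component $\ell$ holds $Y_\ell^{1/2}$, and all other rows are zero. Then $A^\top A=S$. For large $b$, every possible $S$ lies in $\mathcal G_\xi$ and within $O(\delta)$ of $Y_0$. Put $\bar J=\operatorname{gm}(J(Y_0)^{1/d})$ and $v_\xi=(\mu(\mathcal K)/\omega_d)^{1/d}$. The choice of density gives
$$\bar J\,N(Y_0)=\chi v_\xi. \tag{4.4}$$

Consider a scheme with error at most $\bar\eta$. We may assume that $0<\bar\eta\le U_p$. If the scheme is randomized, fix its random numbers so that $\mathbb E\eta^2\le\bar\eta^2$ on these inputs. By Lemma 2.2 with $s=1$, Lemma 4.1 applies with $\epsilon=2U_p$ and $\tau=\delta$. Since $\epsilon=o(\delta)$ and $N(Y_1)=\chi\delta$, we have $\lambda\to\chi$. The $o(1)$ terms below refer to $b\to\infty$ and are uniform over schemes.

**Deterministic schemes.** Every $G\in D$ has $\eta(G,\hat R)\le\bar\eta$. The set $D$ contains $S$ and, by Lemma 2.2, has diameter at most $4\bar\eta$. Since $\ln J$ is uniformly continuous on $\mathcal G_\xi$, Lemma 2.3(a) gives
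$$\omega_d\bar\eta^d\ge\mu(D)\ge(1-o(1))J(Y_0)|D| .$$
Take $d$th roots and geometric means, and use (4.1) and (4.4). We obtain $\bar\eta\ge(1-o(1))\chi v_\xi U_1$.

**Randomized schemes.** Integrating Lemma 2.3(a) over radii gives $\int e^{-\beta\eta(G,\hat R)^2}d\mu\le(\pi/\beta)^{d/2}$ for every $\hat R$ and $\beta>0$. Compare the density of $S$ given $Z$ with the density proportional to $e^{-\beta\eta^2}J$. Nonnegativity of relative entropy gives
$$h(S\mid Z)+\mathbb E\ln J(S)\le\beta\bar\eta^2+\frac d2\ln\frac\pi\beta .$$
With $\beta=d/(2\bar\eta^2)$, this reads $\bar\eta\ge N(S\mid Z)\operatorname{gm}(J(S)^{1/d})$. The last factor is $(1+o(1))\bar J$. Now (4.1) and (4.4) give $\bar\eta\ge(1-o(1))\chi^2v_\xi U_2$.

Finally, let $\xi\to0$. By Lemma 2.3(b), $v_\xi\to1/2$. ∎

### 4.3. Fixed precision: well-conditioned, low precision inputs

We now work on the TSQR tree and seek bounds that are uniform in $n$. For positive weights $w_j$ with sum 1, let $\mathcal A(w)$ be the class of matrices whose $j$th block has all its singular values in $[\frac13,1]\sqrt{w_j/n}$. These matrices have $\|A\|\le1$ and condition number at most 3. Let $\mathcal W$ be the union of these classes, and let $\mathcal B$ be the class with all $w_j=2^{-L}$.

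In [17], the input is itself stored in low precision. Our lower bounds survive this restriction if we ignore underflow and overflow in the input format and assume that
$$15u^{(l)}\sqrt n\le1,\qquad\zeta:=(6u^{(l)}\sqrt n)^{\lfloor m_0/n\rfloor}\le2^{-b-11}. \tag{4.5}$$
For $u^{(l)}=2^{-11}$, $b=16$, and $n=100$, blocks with $6n$ rows suffice.

**Lemma 4.3.** *A scheme with worst-case or root mean square error $\bar\eta$ on $\mathcal A(w)$ yields a scheme, with the same message schedule, that estimates $\sum_jw_jX_j$ from leaf inputs $X_j\in C$. Its error, in the same sense, is*
$$\epsilon\le\tfrac{16}3\big(\bar\eta+2^{-b-12}\big).$$
*Under (4.5), the original scheme need only be accurate on the low precision matrices in $\mathcal A(w)$.*

*Proof.* Leaf $j$ forms $G_j=w_j(5I_n+3\sqrt nX_j)/(8n)$, whose eigenvalues lie in $[\frac14,1]w_j/n$. It runs the scheme on a block with this Gram matrix. The root forms $\tilde G$ as in Lemma 2.2 with $s=n^{-1/2}$ and outputs $(8n\tilde G-5I_n)/(3\sqrt n)$. The error is at most $\frac{16}3\eta$.

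For low precision blocks, put $t=u^{(l)}\sqrt n$. Given $G$ with eigenvalues in $[\alpha,4\alpha]$, round $B=(G-15t\alpha I_n)^{1/2}$ to $\hat B$. Then $\|\hat B-B\|_2\le2t\sqrt\alpha$, so $\|\hat B^\top\hat B-B^2\|_2\le9t\alpha$. The remainder $G-\hat B^\top\hat B$ has eigenvalues in $6t[\alpha,4\alpha]$, and we can repeat the step on it.

Stack $\lfloor m_0/n\rfloor$ such matrices, starting from $G_j$. The final remainder is positive semidefinite with 2-norm at most $\zeta w_j/n$. The resulting matrix lies in $\mathcal A(w)$, and the error of the estimate grows by at most $\frac83\zeta$. ∎

Since $3/(16\cdot137)-2^{-12}>2^{-10}$, we have, for every $x\ge1$,
$$\epsilon\ge x\,2^{-b}/137\quad\Longrightarrow\quad\bar\eta\ge x\,2^{-b-10}. \tag{4.6}$$

**Theorem 4.4.** *On the TSQR tree, let $b\ge10$, $L\le2^{b/2}$, and $L<2^d$. With any number of passes and $p=1,2$,*
$$2^{-10}L^{1/p}2^{-b}\le\mathcal E_p(\mathcal W)\le\mathcal E_p\le2^5L^{1/p}2^{-b}.$$
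*The upper bounds are attained in one pass. The lower bounds need only $L\le2^{b/2}$, and under (4.5) they hold for low precision inputs.*

*Proof.* For the upper bounds, use the triangular atlas and the cubic lattice, for which $\theta^{1/d}=\chi\sqrt{2\pi e}/2<2.07$. Take
$$q=2,\quad s_0=2^{-L/2},\quad n_s=L+1\le2^d,\quad\rho=6\cdot2^{-b}.$$
The hypotheses give $L\rho\le3/16$. Hence $2.07(1+2\rho)<3$, which proves (3.2). Also $ae^{q\varrho_1}\le\sqrt2e^{3/8}<2.1$, which proves (3.3). Lemma 3.2 gives the result.

For the lower bounds, fix a path. Give its leaf weight $1/2$, and let the leaves of each other component share weight $1/(2L)$. All leaves of component $\ell$ hold the same $X_\ell$, drawn independently and uniformly from $C$. Thus $Y_0=X_0/2$ and $Y_\ell=X_\ell/(2L)$.

Let $\epsilon$ be the error of the scheme from Lemma 4.3, and fix any random numbers as before. If $\epsilon>3/(8L)$, then $\epsilon>\frac38L2^{-b}$, and (4.6) applies. Otherwise, use Lemma 4.1 with error bound $3/(8L)$ and $\tau=1/(2L)$. The denominator of $\lambda$ is $1/L$, so Lemma 2.1 gives
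$$\lambda N(Y_0)=\tfrac14\chi^2\operatorname{vr}(C)^2\ge\chi^2/32 .$$
In the deterministic case, $D$ lies in a ball of radius $\epsilon$, so $\epsilon\ge\chi L2^{-b}/32$. In the randomized case, $\epsilon\ge N(S\mid Z)\ge\chi^2\sqrt L\,2^{-b}/32$. Since $\chi\ge\chi^2>32/137$, (4.6) completes the proof. ∎

### 4.4. Fixed precision: equally scaled blocks

In the preceding inputs, one block dominates. When the blocks are equally scaled, the weights along a path decay geometrically and no single path accounts for much error. A deterministic one-pass scheme still loses the factor $L$, because errors on different branches can be aligned.

**Theorem 4.5.** *Under the hypotheses of Theorem 4.4, and with $\mathcal E_1$ taken over one-pass schemes,*
$$2^{-10}L\,2^{-b}\le\mathcal E_1(\mathcal B)\le2^5L\,2^{-b},\qquad2^{-10}2^{-b}\le\mathcal E_2(\mathcal B)\le2^52^{-b}.$$
*Under (4.5), the lower bounds hold for low precision inputs.*

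As in Wang's argument for counters [16], we average the size of the largest uncertainty set near a point. Here size is measured by mean width. Since internal nodes hold no data, we control each one through a small subtree.

*Proof.* **Deterministic schemes.** The upper bound is in Theorem 4.4. For the lower bound, Lemma 4.3 gives a one-pass scheme that estimates the mean of $2^L$ inputs from $C$ within $\epsilon$. Choose an integer $k$ with $L\le2^k<2L$, and put $\delta=2^{-k-2}$. If $\epsilon>\delta$, then $\epsilon>L2^{-b}/8$ and (4.6) applies. So assume that $\epsilon\le\delta$.

The *class* of a message sent by $v$ is the set of means of the inputs below $v$ that produce it. Let $m_v$ be the largest value of $\operatorname{mw}$ on a class of $v$. Fixing the messages of all nodes at one height $i<L$ fixes the output. The Minkowski average of their classes then lies in a ball of radius $\epsilon$. Hence the average of $m_v$ over each such height is at most $\epsilon$.

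Draw $T$ uniformly from $\frac12C$. Let $\nu_v\ge1$ be the number of classes of $v$ that meet $T+\delta C$, and let $f_v$ be the largest value of $\operatorname{mw}$ among them. A class $K$ is counted only if $T\in K+\delta C$. Urysohn's inequality therefore gives
$$\mathbb E\nu_v\le2^{bd}\left(\frac{2(m_v+\delta)}{\operatorname{vr}(C)}\right)^d. \tag{4.7}$$

Let $v$ have height $i<L$, put $j=\min(i,k)$, and take a descending path $v=v_0,\dots,v_j$. Let $v_t'$ be the sibling of $v_t$. For $t=1,\dots,j$, fix a message of $v_t'$ whose class $K_t$ attains $f_{v_t'}$, and choose $z_t\in K_t\cap(T+\delta C)$. For $z\in T+\delta C$, give every leaf below $v_j$ the input
$$2^j\Big(z-\sum_{t=1}^j2^{-t}z_t\Big)\in T+2^{j+1}\delta C\subseteq C .$$
The message of $v$ now depends only on $z$. Its class contains $z+\sum_t2^{-t}(K_t-z_t)$, and in particular it contains $z$.

At most $\nu_v$ messages can therefore occur. One of them occurs for a set of $z$ of volume at least $|\delta C|/\nu_v$. By Urysohn's inequality and additivity of $\operatorname{mw}$,
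$$f_v\ge\delta\operatorname{vr}(C)\,\nu_v^{-1/d}+\sum_{t=1}^j2^{-t}f_{v_t'} .$$

Average this over $T$, over the nodes $v$ of height $i$, and over the descending paths. Each $v_t'$ is then uniform among the nodes of height $i-t$. By (4.7), Lemma 2.1, and Jensen's inequality, the first term averages at least
$$\frac{2^{-b}\delta}{16(\epsilon+\delta)}\ge g:=\frac{2^{-b}}{32}.$$
Writing $\bar f_i$ for the average of $\mathbb Ef_v$ at height $i$, we obtain $\bar f_i\ge g+\sum_{t=1}^j2^{-t}\bar f_{i-t}$. Since
$$\sum_{t=1}^j2^{-t}(i+2-t)=i-(i-j)2^{-j}\ge i-1,$$
induction gives $\bar f_i\ge g(i+2)/3$. Thus $\epsilon\ge\bar f_{L-1}\ge L2^{-b}/96$, and (4.6) applies.

**Randomized schemes.** For the lower bound, give all leaves below one child of the root the same uniform $X\in C$, and give the other leaves $0$. With the random numbers fixed, the estimate of $X/2$ takes at most $2^{bd}$ values. Maximum entropy gives $\epsilon\ge2^{-b}N(X/2)\ge2^{-b}/12$, and (4.6) applies.

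For the upper bound, the leaf with block $A_j$ starts from $2^L\sqrt nA_j^\top A_j\in\mathbb B$. Each internal node averages its children's values. Every value sent is rounded to a dithered cubic lattice in $\mathbb S$ with covering radius $\rho=6\cdot2^{-b}$. The values stay in $(1+L\rho)\mathbb B$, so the number of messages on a link is at most
$$\big(2.07(1+(L+2)\rho)/\rho\big)^d\le2^{bd}.$$

The rounding errors are uncorrelated. The root therefore obtains $\sqrt nG$, where $G=A^\top A$, with mean square error at most $\rho^2\sum_{i=1}^L2^i4^{-i}<\rho^2$. It divides by $\sqrt n$, projects onto the convex set $\{\hat G\succeq I_n/(9n)\}$, which contains $G$, and outputs the Cholesky factor of $\hat G$.

The map $E\mapsto G^{1/2}E+E\hat G^{1/2}$ sends $G^{1/2}-\hat G^{1/2}$ to $G-\hat G$, and its singular values are at least $2/(3\sqrt n)$. Hence
$$\eta\le\|G^{1/2}-\hat G^{1/2}\|\le\tfrac32\sqrt n\,\|G-\hat G\| ,$$
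and $(\mathbb E\eta^2)^{1/2}\le9\cdot2^{-b}$. ∎

**Comparison with the `mpTSQR3` bound.** Table 2 collects the results. A $b$-bit format with $e$ exponent bits has $u^{(l)}=2^e2^{-b}$. For fixed $e$ and $L\le2^{b/2}$, the first term of (3.1) thus has the best order available to a deterministic scheme. Among one-pass schemes, this remains true for well-conditioned, equally scaled blocks.

| Inputs and regime | Deterministic | Randomized |
|---|---|---|
| $\Vert A\Vert\le1$; $b\to\infty$, then $n\to\infty$ (Theorem 4.2) | $\sim L\,2^{-b-1}$ | $\sim\sqrt L\,2^{-b-1}$ |
| $\Vert A\Vert\le1$ or $\mathcal W$; range of Theorem 4.4 | $\Theta(L\,2^{-b})$ | $\Theta(\sqrt L\,2^{-b})$ |
| $\mathcal B$; same range (Theorem 4.5) | $\Theta(L\,2^{-b})$, one pass | $\Theta(2^{-b})$ |

*Table 2. Optimal backward error on the TSQR tree.*

## 5. Conclusion

The growth of the mixed precision TSQR bound with the number of levels is forced by the size of its messages. In the limit of Theorem 4.2, no encoding and no exchange of corrections within the bit budget does better than rounding once per level to a good lattice. Randomization replaces $L$ by $\sqrt L$. In the range of Theorem 4.5, it removes the dependence on $L$ for well-conditioned, equally scaled blocks.

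The exact constants are asymptotic, and we do not claim that the scheme attaining them is efficient. The fixed precision schemes need only QR or Cholesky factorizations and entrywise rounding, but the constants in their bounds are far apart. We have not determined whether extra passes help when the links have unequal budgets, or whether they help deterministic schemes on equally scaled blocks. The high precision terms and the column-blocked algorithms of [17] lie outside our setting.
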